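# On Zero-Error Multiple Access with Non-Signaling Assistance: Rounding Partial Transport Plans and the Exact Capacity Region

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zero-error communication over a multiple-access channel (MAC) with $K$ senders when all terminals share non-signaling correlations. The one-sender capacity is known, and the vanishing-error region for several senders was found recently. The zero-error region has remained open, even for the binary adder channel. We view a code as a family of transport plans, and first show that the natural relaxation of the coding constraints cannot be rounded to zero error. We then introduce a finer relaxation by partial transport constraints, with a rounding algorithm whose rate loss does not depend on the alphabets. This gives the zero-error capacity region of every discrete memoryless MAC, in terms of single-letter mutual informations and one potential function on input distributions. For fixed alphabets, the region is computable to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. For the binary adder channel the zero-error sum capacity is $\log_2 3\approx1.585$, where the best known rate was $1.5425$. Its zero-error region is nevertheless strictly smaller than its vanishing-error region.

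## 1 Introduction

Zero-error capacity (Shannon 1956) is the largest rate at which a channel can be used with no possibility of a decoding mistake. It is unknown for many small channels. The standard network example is the binary adder channel $Y=X_1+X_2$, whose zero-error sum capacity lies between about $1.318$ (Mattas and Östergård 2005) and $1.5$.

Non-signaling (NS) assistance lets the terminals share any correlation that cannot carry information by itself. It includes entanglement, and it turns coding into a linear program. For one sender, Cubitt et al. (2011) proved that the NS-assisted zero-error capacity is the logarithm of a fractional packing number. Fawzi and Fermé (2024) introduced the zero-error and vanishing-error NS-assisted regions of a MAC. By solving finite linear programs, they reached the zero-error sum rate $\frac14\log_2 72\approx1.5425$ on the adder channel. Yao and Jafar (2026a) have since determined the vanishing-error region. For two senders it is the usual MAC region with arbitrarily correlated inputs.

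To the best of our knowledge, the zero-error region has remained open. The difficulty is exact feasibility. When a small error is allowed, a code can satisfy the NS equations with the help of rare inputs that it never decodes. At zero error those inputs must be decoded too, and this creates further equations.

Nguyen et al. (2024) met a similar difficulty in Partial Optimal Transport (POT). They showed that the usual dummy-point solver returns strictly infeasible plans. Their procedure Round-POT fixes the slack, scales the plan down and refills the deficit with a rank-one term, at a cost independent of the dimension. This suggests the following question:

> *Can partial transport plans be rounded to exactly non-signaling codes with no error, at a cost small enough to determine the zero-error capacity region?*

We show that they can. Our contributions are as follows (see Table 1).

- We prove that the natural relaxation of the coding problem, the cut conditions, cannot be rounded to zero error (Theorem 3).
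- We define partial codes and give a procedure Round-NS. It turns a partial code that violates its constraints by a factor $\lambda$ into exact zero-error codes, and loses at most $K(K+1)\log(2\lambda)$ bits per sender (Theorem 7).
- We determine the zero-error region of every MAC with any number of senders (Theorem 9), and we show how to compute it (Theorem 11).
- For the adder channel we find the zero-error sum capacity and all rate pairs that attain it (Theorem 12).

| Work | Senders | Error | Result for general channels | Adder sum rate |
|---|---|---|---|---|
| Cubitt et al. (2011) | $1$ | Zero | Capacity | – |
| Fawzi and Fermé (2024) | $2$ | Zero | Inner and outer bounds | $\ge 1.5425$ |
| Yao and Jafar (2026a) | $K$ | Vanishing | Capacity region | $\log 3$ |
| **This paper** | $K$ | Zero | Capacity region | $\log 3$ |

*Table 1: NS-assisted coding over multiple-access channels.*

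## 2 Preliminaries

### 2.1 Notation

Logarithms have base 2, $h$ is the binary entropy, and $\mathcal P(\mathcal S)$ is the set of distributions on $\mathcal S$. For $B\subseteq[K]=\{1,\dots,K\}$, we write $B+i$ and $B-i$ for adding and removing an element. We also write $N_B=\prod_{i\in B}N_i$ and $R(B)=\sum_{i\in B}R_i$.

For an array $g$ on a product of $K$ sets, $\Sigma_i g$ is its sum over coordinate $i$, and $\Sigma_B g$ is its sum over the coordinates in $B$. We call $g$ *$B$-balanced* if $\Sigma_i g=0$ for every $i\in B$. The unit mass at $u$ is $\delta_u$. Inequalities and absolute values of arrays are entrywise.

### 2.2 Zero-Error Non-Signaling Coding

A MAC is a kernel $W(y|x)$ from a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ to a finite set $\mathcal Y$. Let $\Gamma=\{(x,y):W(y|x)>0\}$ and $\Gamma_y=\{x:(x,y)\in\Gamma\}$.

**Definition 1 (Zero-error NS code).** An NS code of sizes $N_1,\dots,N_K$ is a kernel $Z(x,\hat m|m,y)$, with $m,\hat m\in\prod_i[N_i]$, such that $\sum_{\hat m}Z$ does not depend on $y$ and each $\sum_{x_i}Z$ does not depend on $m_i$. It has zero error if $Z(x,\hat m|m,y)W(y|x)=0$ whenever $\hat m\ne m$.

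The region $\mathcal C_0(W)$ is the closure of the set of $R\ge0$ such that $nR_i\le\log N_i$ for all $i$, for some $n$ and some zero-error NS code for $W^{\otimes n}$. Products of codes are codes, so this agrees with Definition 2.7 of Fawzi and Fermé (2024).

We work with an equivalent transport formulation. For each $y$, take arrays $g_B=g_B^y$ on $\mathcal X$, where $g_\emptyset=p\in\mathcal P(\mathcal X)$ does not depend on $y$. Consider the constraints

$$\Sigma_i g_{B+i}=\Sigma_i g_B\quad(i\notin B),\tag{1}$$

$$\pi_B:=\sum_{C\supseteq B}(-1)^{|C\setminus B|}\,g_C/N_C\ \ge\ 0,\tag{2}$$

$$g_B=N_B\,p\quad\text{on }\Gamma_y.\tag{3}$$

The next lemma is the $K$-sender, zero-error form of Proposition 3.1 of Fawzi and Fermé (2024). Its proof is in Appendix B.

**Lemma 2 (Transport formulation).**

1. A zero-error NS code gives a solution of (1)–(3) that also satisfies $0\le g_{B+i}\le N_ig_B$.
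2. Let $\mathcal I=\{i:N_i\ge2\}$. A solution of (1)–(3) with all index sets restricted to subsets of $\mathcal I$ gives a zero-error NS code.

## 3 Revisiting the Cut Relaxation

Eliminating $g_S$ from (1) and (3) gives the necessary *cut conditions*

$$N_S\,\Sigma_S(p\mathbf 1_{\Gamma_y})\le\Sigma_S\,p\qquad\text{for all }S\subseteq[K],\ y\in\mathcal Y.\tag{4}$$

For one sender, (4) is the fractional packing program. For two senders, let $p_1,p_2$ be the marginals of $p$. Then (4) says that $p\mathbf 1_{\Gamma_y}$ is a partial transport plan with row caps $p_1/N_2$, column caps $p_2/N_1$ and mass at most $1/(N_1N_2)$.

One might hope to complete this plan with a dummy point or a single rank-one term. Both put mass on new inputs, which are then transmitted and have to be decoded. In fact no completion can preserve the rates.

**Theorem 3 (Infeasibility of the cut relaxation).** For the binary adder channel, (4) has solutions on $W^{\otimes n}$ whose rates tend to $(\frac23,\log3-\frac23)$. This pair does not belong to $\mathcal C_0(W)$.

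The proof is in Appendix E. We therefore keep the intermediate arrays $g_B$, and relax the equalities between their marginals.

## 4 Rounding Algorithm

**Definition 4 (Partial code).** Let $\lambda\ge1$ and $M_1,\dots,M_K\ge1$ be real. A $\lambda$-partial code of sizes $M_i$ consists of nonnegative arrays $g_B=g_B^y$, where $g_\emptyset=p\neq0$ does not depend on $y$, such that for all $y$, $B$ and $i\notin B$,

$$\Sigma_i g_{B+i}\le\lambda\,\Sigma_i g_B,\qquad g_{B+i}\le\lambda M_i\,g_B,\qquad g_B\ge M_B\,p\ \text{ on }\Gamma_y.\tag{5}$$

For $K=2$ and $\lambda=1$, the array $g_{\{1,2\}}$ is a partial transport plan between the row sums of $g_{\{1\}}$ and the column sums of $g_{\{2\}}$.

Round-NS follows the design of Round-POT: scale down to create slack, then restore the marginal equalities with rank-one terms. We cannot apply that procedure directly, because our refill must stay on inputs that the receiver can decode. We therefore use $k$ copies of the channel, called *blocks*, and split the refill into polynomially many rank-one terms. Each term spoils only a bounded number of blocks.

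Let $\mathcal U_i$ be the set of words in $(\mathcal X_i\cup\{\bot\})^k$ with at most $2K$ symbols $\bot$, and let $\mathcal U=\prod_i\mathcal U_i$. A sender transmits a fixed letter in place of $\bot$. We write $x\succeq u$ if $x\in\mathcal X^k$ agrees with $u$ wherever $u$ is not $\bot$. For $y\in\mathcal Y^k$ define

$$\hat g_B^{\,y_b}=\sum_{F\subseteq B}g_F^{y_b},\qquad G_B(u)=\sum_{x\succeq u}\ \prod_{b=1}^k\hat g_B^{\,y_b}(x_b),\qquad P=G_\emptyset.\tag{6}$$

The array $P$ does not depend on $y$. Let $A$ be the set of $u$ such that $(u_b,y_b)\in\Gamma$ for every block $b$ containing no $\bot$. Every $u$ that can produce $y$ lies in $A$. We use the constants

$$\Lambda=\max\Big\{M_{[K]}^{2K^2},\ K^2K!\,(2k+2)^K(k+1)^{2K^2}(2\lambda)^{Kk}\Big\},\qquad\kappa=\Lambda(6K\Lambda)^K.$$

> **Algorithm 1: Round-NS** (run for each $y\in\mathcal Y^k$)
>
> **Input:** a $\lambda$-partial code; a set $\mathcal I\subseteq[K]$; integers $N_i$ with $6K\le N_i\le M_i^k/(4K\kappa)$ for $i\in\mathcal I$.
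>
> 1. For $B\subseteq\mathcal I$, set $S_B=G_B\prod_{i\in B}\dfrac{N_i}{6K\Lambda M_i^k}$.
> 2. For nonempty $B\subseteq\mathcal I$, solve the linear equation
> $$\mu_B+\mathbf 1_A\,\mathtt{RP}_B\,\mu_B=\mathbf 1_{A^c}S_B+\mathbf 1_AP\prod_{i\in B}(N_i-1).$$
> 3. Set $\Delta_B=\mu_B+\mathtt{RP}_B\,\mu_B$ and $\Delta_\emptyset=P$.
>
> **Output:** $\bar g_B=\sum_{C\subseteq B}\Delta_C$ for $B\subseteq\mathcal I$.

The Refilling Procedure $\mathtt{RP}_B$ is a linear map that cancels the marginals of an array. It rests on the following identity.

**Lemma 5 (Balancing identity).** For $d,L\ge1$ there is a list of at most $d^2d!\,(2L)^d$ terms $\alpha$, each consisting of a sign $s_\alpha$ and points $t^{\alpha,1},\dots,t^{\alpha,d}\in\{0,\dots,L\}^d$, with the following properties.

1. The points of a term are within $\ell_\infty$-distance 1 of each other, and they all vanish in some common coordinate.
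2. Let $f_1,\dots,f_d$ be maps on the grid with $f_i(t)=u_i$ whenever $t_i=L$. Then the array
$$\delta_{(u_1,\dots,u_d)}+\sum_\alpha s_\alpha\,\delta_{(f_1(t^{\alpha,1}),\dots,f_d(t^{\alpha,d}))}$$
is $[d]$-balanced.

We apply the lemma with coordinates indexed by $B$ and with $L=k+1$.

> **Algorithm 2: Refilling Procedure $\mathtt{RP}_B$**
>
> **Input:** $u\in\mathcal U$ with $G_B(u)>0$.
>
> 1. Draw $x\succeq u$ with probability proportional to $\prod_b\hat g_B^{\,y_b}(x_b)$.
> 2. Independently for each block $b$ and each $F\subseteq B$, form $z_b^F$ from $x_b$. Keep the coordinates outside $B\setminus F$, and redraw the others from their conditional law under $\hat g_F^{\,y_b}$.
> 3. For $t\in\{0,\dots,k+1\}^B$, let $F_b(t)=\{i\in B:t_i\ge b\}$. Let $\xi(t)\in\mathcal X^k$ have blocks $z_b^{F_b(t)}$.
> 4. For $i\in B$, set $f_i(t)=u_i$ if $t_i=k+1$. Otherwise let $f_i(t)$ be sender $i$'s word in $\xi(t)$, with $\bot$ in the blocks $[k]\cap\bigcup_{j\in B}\{t_j,t_j+1\}$.
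> 5. Let $v^\alpha$ have coordinates $f_i(t^{\alpha,i})$ for $i\in B$ and $u_i$ for $i\notin B$.
>
> **Output:** $\mathtt{RP}_B\,\delta_u=\mathbb E\sum_\alpha s_\alpha\delta_{v^\alpha}$, extended linearly.

**Lemma 6 (Guarantees for $\mathtt{RP}$).** If $|\mu|\le G_B$, then $\mu+\mathtt{RP}_B\,\mu$ is $B$-balanced and
$$|\mathtt{RP}_B\,\mu|\le\Lambda\sum_{j\in B}G_{B-j}.$$

So the refill for $B$ is dominated by the arrays for smaller sets. The scaling in Step 1 of Round-NS makes it small enough to fit there.

**Theorem 7 (Guarantees for Round-NS).** The output of Algorithm 1 gives a zero-error NS code for $W^{\otimes k}$, with sizes $N_i$ for $i\in\mathcal I$ and $1$ otherwise. Consequently, if $W$ has a $\lambda$-partial code of sizes $M_i$, then $\mathcal C_0(W)$ contains the vector

$$R_i=\max\{0,\ \log M_i-K(K+1)\log(2\lambda)\}.$$

The proofs are in Appendix C. The loss does not depend on the alphabets. Hence, when we apply the theorem to $n$ channel uses with $\lambda$ polynomial in $n$, the loss per use tends to zero.

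## 5 Zero-Error Capacity Region

### 5.1 Potential Formulation

A *potential* is a function $w:\mathcal P(\mathcal X)\to[0,\infty]$ that takes the value $0$ somewhere. One should think of $2^{-nw(Q)}$ as the probability that the senders use words of joint type $Q$. For a law $T\in\mathcal P(\mathcal X\times\mathcal Y)$ with input marginal $T_X$, put

$$\Phi(T)=w(T_X)+I_T(X;Y).$$

Write $T'\sim_iT$ if $(X_{-i},Y)$ has the same law under both, where $X_{-i}$ omits coordinate $i$. Thus $T'$ arises from $T$ by replacing sender $i$'s input. Let $\sigma$ range over sequences of distinct senders, and let $R(\sigma)$ be the sum of their rates.

**Definition 8 (Certified rates).** A potential $w$ *certifies* $R\ge0$ if the following holds. For every $T$ supported on $\Gamma$ with $w(T_X)<\infty$, there are laws $T^\sigma$ with $T^\emptyset=T$ and $T^{\sigma i}\sim_iT^\sigma$ such that

$$R(\sigma)\le\Phi(T)-\Phi(T^\sigma)\qquad\text{for every }\sigma.\tag{7}$$

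The laws $T^\sigma$ need not be supported on $\Gamma$. However, (7) forces their input marginals to have finite potential, so the requirement applies to those marginals in turn. This expresses the fact that the refill must itself be decoded.

**Theorem 9 (Capacity region).** For every MAC $W$, the region $\mathcal C_0(W)$ is exactly the set of rate vectors certified by some potential.

*Proof sketch.* **Step 1:** we symmetrize a sequence of zero-error codes and take $w$ to be the limiting exponent of their type probabilities. Each equality in (1) supplies one replacement, which gives (7).

**Step 2:** from a potential we build a partial code on $n$ channel uses, with sizes $2^{nR_i}$ and $\lambda$ polynomial in $n$.

**Step 3:** Round-NS makes this code exact at a cost of $\mathcal O(\log n/n)$ bits per use. The full proof is in Appendix D. ∎

For $Q\in\mathcal P(\mathcal X)$, let $\mathcal R(Q)$ be the set of $R\ge0$ such that $R(S)\le I_T(X_S;Y|X_{S^c})$ for all $S\subseteq[K]$ and all $T$ supported on $\Gamma$ with $T_X=Q$.

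**Corollary 10.** $\displaystyle\bigcup_{Q\text{ product}}\mathcal R(Q)\ \subseteq\ \mathcal C_0(W)\ \subseteq\ \bigcup_Q\mathcal R(Q)$.

For $K=1$ the two sides agree, and give the information form of the theorem of Cubitt et al. (2011). For the adder channel both inclusions are strict, by Theorem 12 below.

### 5.2 Computational Complexity

Theorem 9 optimizes over a function, as a Bellman equation does, and we do not claim a finite-dimensional formula. The explicit loss in Theorem 7 still makes the region computable.

**Theorem 11 (Complexity).** Fix $K$ and the alphabets. In time polynomial in $1/\varepsilon$, one can compute a finite set within $\ell_\infty$ Hausdorff distance $\varepsilon$ of $\mathcal C_0(W)$.

Corollary 10 and Theorem 11 are proved in Appendix D.

## 6 Application to the Binary Adder Channel

Let $X_1,X_2\in\{0,1\}$ and $Y=X_1+X_2\in\{0,1,2\}$.

**Theorem 12 (Adder channel).** The largest value of $R_1+R_2$ on $\mathcal C_0(W)$ is $\log3$. A pair with $R_1+R_2=\log3$ belongs to $\mathcal C_0(W)$ if and only if

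$$\max\{R_1,R_2\}\le\tfrac13\log6\approx0.8617.$$

The proof is in Appendix E. The certifying potential is $\log3-H(X_1+X_2)$ on a segment of input laws.

With vanishing error, the region of Yao and Jafar (2026a) lets one sender reach $\log3-\frac23\approx0.9183$ at the same sum rate. Requiring zero error therefore leaves the sum capacity unchanged but shrinks the region, although the channel is deterministic.

## 7 Conclusion

We determined the zero-error NS-assisted capacity region of every discrete memoryless MAC. The cut conditions are too weak for this purpose, while partial transport constraints can be rounded at a cost independent of the alphabets. For the adder channel we obtained the optimal face in closed form. The rest of its boundary is computable by Theorem 11, but we do not have a closed form for it.

## References

Akian, M.; Gaubert, S.; and Guterman, A. 2012. Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.* 22(1).

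Altschuler, J.; Weed, J.; and Rigollet, P. 2017. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*.

Chapel, L.; Alaya, M. Z.; and Gasso, G. 2020. Partial optimal transport with applications on positive-unlabeled learning. *NeurIPS*.

Csiszár, I.; and Körner, J. 2011. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press.

Cubitt, T. S.; Leung, D.; Matthews, W.; and Winter, A. 2011. Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Trans. Inf. Theory* 57(8).

Fawzi, O.; and Fermé, P. 2024. Multiple-access channel coding with non-signaling correlations. *IEEE Trans. Inf. Theory*. Numbering follows arXiv:2206.10968.

Hatcher, A. 2002. *Algebraic Topology*. Cambridge University Press.

Holden, D.; and Kalai, Y. T. 2020. Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE. *STOC*. arXiv:1910.02590.

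Lancien, C.; and Winter, A. 2015. Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. arXiv:1506.07002.

Mattas, M.; and Östergård, P. R. J. 2005. A new bound for the zero-error capacity region of the two-user binary adder channel. *IEEE Trans. Inf. Theory* 51(9).

Nguyen, A. D.; Nguyen, T. D.; Nguyen, Q. M.; Nguyen, H. H.; Nguyen, L. M.; and Toh, K.-C. 2024. On partial optimal transport: Revising the infeasibility of Sinkhorn and efficient gradient methods. *AAAI*. arXiv:2312.13970.

Shannon, C. E. 1956. The zero error capacity of a noisy channel. *IRE Trans. Inf. Theory* 2(3).

Yao, Y.; and Jafar, S. A. 2026a. The capacity region of the multiple access channel with non-signaling assistance. arXiv:2608.13860.

Yao, Y.; and Jafar, S. A. 2026b. The capacity region of the broadcast channel with non-signaling assistance. arXiv:2607.27434.

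Zhao, L.; and Permuter, H. H. 2010. Zero-error feedback capacity of channels with state information via dynamic programming. *IEEE Trans. Inf. Theory* 56(6).

# Appendix

## A Additional Related Literature

Scaling a plan down and refilling it with a rank-one term goes back to Altschuler, Weed and Rigollet (2017). Nguyen et al. (2024) extended this to plans with slack, as an alternative to the dummy points used by Chapel, Alaya and Gasso (2020).

In nonlocal games, replacing NS equalities by inequalities gives the sub-non-signaling strategies of Lancien and Winter (2015). Holden and Kalai (2020) complete such strategies using an abort symbol and rapidly decreasing weights. Our symbol $\bot$ and our scaling are related devices. Their conversion loses success probability, which a zero-error code cannot afford. The vanishing-error NS region of the broadcast channel is treated by Yao and Jafar (2026b).

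A Bellman-type description of a zero-error capacity appears in Zhao and Permuter (2010), for finite-state channels with feedback. Our passage from linear inequalities to a potential resembles the link between tropical polyhedra and mean-payoff games (Akian, Gaubert and Guterman 2012). Lemma 5 is an application of the Leibniz rule for cup products (Hatcher 2002, Section 3.2). The vertex argument in Appendix D is the usual proof of the Shapley–Folkman lemma.

## B Transport Formulation

### Proof of Lemma 2

For the first part, fix $y$, let $m$ be uniform, and draw $(x,\hat m)$ from $Z(\cdot|m,y)$. Set
$$g_B(x)=N_B\Pr[x,\ \hat m_i=m_i\text{ for all }i\in B].$$
Then $g_\emptyset$ does not depend on $y$, and $0\le g_{B+i}\le N_ig_B$.

After summation over $x_i$, the kernel does not depend on $m_i$. Imposing $\hat m_i=m_i$ then multiplies the probability by $1/N_i$, which proves (1). By inclusion–exclusion, $\pi_B(x)$ is the probability that the input is $x$ and the set of correct messages is exactly $B$. This proves (2). Zero error gives (3).

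For the second part, let $B=\{i\in\mathcal I:\hat m_i=m_i\}$ and define
$$Z(x,\hat m|m,y)=\frac{\pi_B(x)}{\prod_{i\in\mathcal I\setminus B}(N_i-1)}.$$
Then $Z\ge0$ and $\sum_{\hat m}Z=\sum_B\pi_B=p$. For $i\in\mathcal I\setminus B$, pairing $C$ with $C+i$ in (2) and using (1) gives
$$\Sigma_i\pi_B=(N_i-1)\,\Sigma_i\pi_{B+i}.$$
Hence $\sum_{x_i}Z$ does not depend on $m_i$. For $i\notin\mathcal I$ this condition is vacuous. On $\Gamma_y$, (3) gives $\pi_B=0$ for $B\ne\mathcal I$, so the error is zero. ∎

## C Rounding Algorithm

### C.1 Proof of Lemma 5 (Balancing Identity)

Use the standard triangulation of $[0,L]^d$. Its ordered simplices are the coordinatewise increasing chains $v_0<\dots<v_r$ of vertices of a unit cube. We define cochains whose values are arrays.

Let $\omega_{d+1}$ be the constant $0$-cochain $1$. For $m=d,\dots,1$ and $r=d-m+1$, put

$$\theta_m(v_0,\dots,v_{r-1})=\delta_{f_m(v_0)}\otimes\omega_{m+1}(v_0,\dots,v_{r-1}),$$

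$$\omega_m(v_0,\dots,v_r)=\big(\delta_{f_m(v_1)}-\delta_{f_m(v_0)}\big)\otimes\omega_{m+1}(v_1,\dots,v_r).$$

We claim that $\omega_m$ is the coboundary of $\theta_m$. By downward induction, $\omega_{m+1}$ has zero coboundary, that is,
$$\sum_{a\ge1}(-1)^a\,\omega_{m+1}(v_0,\dots,\widehat{v_a},\dots,v_r)=-\omega_{m+1}(v_1,\dots,v_r).$$
Substituting this into $\sum_{a\ge0}(-1)^a\theta_m(v_0,\dots,\widehat{v_a},\dots,v_r)$ proves the claim.

Let $D_m$ be the face $t_1=\dots=t_{m-1}=L$, with fundamental chain $[D_m]$. Put $J_m=\langle\omega_m,[D_m]\rangle$, so that $J_{d+1}=1$. By the claim, $J_m=\langle\theta_m,\partial[D_m]\rangle$. The facets of $D_m$ contribute as follows.

- On $t_j=L$ with $j>m$, the map $f_j$ is constant, so $\theta_m=0$.
- On $t_m=L$ we have $f_m=u_m$, so the contribution is $\pm\delta_{u_m}\otimes J_{m+1}$.
- Every other facet has $t_j=0$ for some $j\ge m$.

Unrolling the recursion gives
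$$\pm J_1=\delta_{(u_1,\dots,u_d)}+\sum_{m,\tau}\pm\,\delta_{u_1}\otimes\dots\otimes\delta_{u_{m-1}}\otimes\theta_m(\tau),$$
where $\tau$ runs over the top simplices of the facets $t_j=0$ of $D_m$.

The left side is a sum of rank-one arrays whose factors all sum to zero. It is therefore $[d]$-balanced. On the right, $u_l=f_l(v)$ for $l<m$ and any vertex $v$ of $\tau$. Expanding the differences gives terms of the required form, with signs and points that do not depend on the $f_i$. There are at most $d^2$ facets, $d!\,L^d$ simplices per facet and $2^d$ terms per simplex. ∎

### C.2 Proof of Lemma 6 (Guarantees for the Refilling Procedure)

By (5) and (6), for $i\notin B$,
$$\Sigma_i\hat g_{B+i}\le2\lambda\,\Sigma_i\hat g_B,\qquad p\le\hat g_B\le\hat g_{B+i}\le2\lambda M_i\,\hat g_B.\tag{8}$$
Iterating the first inequality gives $\Sigma_{B\setminus F}\,\hat g_B\le(2\lambda)^K\,\Sigma_{B\setminus F}\,\hat g_F$ for $F\subseteq B$. So the conditional laws in Step 2 exist wherever they are needed. Moreover,
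$$\sum_{x_b}\hat g_B(x_b)\Pr[z_b^F=z\mid x_b]\le(2\lambda)^K\,\hat g_F(z).\tag{9}$$

Every $f_i(t)$ lies in $\mathcal U_i$. By Lemma 5, the array $\delta_u+\sum_\alpha s_\alpha\delta_{v^\alpha}$ is $B$-balanced for every outcome of the draws. Linearity gives the first assertion.

Fix a term $\alpha$ and let $t$ be one of its points. We show that $\xi(t)\succeq v^\alpha$ by checking each sender $i$.

- If $i\notin B$, its word in $\xi(t)$ is its word in $x$. This agrees with $u_i$ outside the symbols $\bot$.
- If $i\in B$ and $t^{\alpha,i}_i=k+1$, then $t_i\ge k$. So $i\in F_b(t)$ for all $b$, and the same conclusion holds.
- Otherwise put $t'=t^{\alpha,i}$, and let $b$ be a block where $f_i(t')$ is not $\bot$. For every $j\in B$, either $t'_j\ge b+1$ or $t'_j\le b-2$. Since $\|t-t'\|_\infty\le1$, we get $F_b(t)=F_b(t')$. So $\xi(t)$ and $\xi(t')$ agree in block $b$.

The pattern of $\bot$ in $v^\alpha$ depends only on $\alpha$ and on the pattern of $\bot$ in $u$. Fix the latter, and sum over all $u$ with that pattern, with weights $G_B(u)$. Then $x$ has weight $\prod_b\hat g_B^{\,y_b}(x_b)$.

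Choose $j$ with $t_j=0$, so that $F_b(t)\subseteq B-j$ for all $b$. By (8) and (9), the weight of $\xi(t)$ is at most $(2\lambda)^{Kk}\prod_b\hat g_{B-j}^{\,y_b}$. The weight of $v^\alpha$ is therefore at most $(2\lambda)^{Kk}G_{B-j}$.

There are at most $K^2K!\,(2k+2)^K$ terms and $(k+1)^{2K^2}$ patterns. Summing over both proves the bound. ∎

### C.3 Proof of Theorem 7 (Guarantees for the Rounding Algorithm)

**Step 1: Bounds after scaling.** By (8), $G_{B+i}\le\Lambda M_i^kG_B$. A word in $A$ has at least $k-2K^2$ blocks without $\bot$. On these blocks $\hat g_B\ge M_Bp$, and on the others $\hat g_B\ge p$. Hence $G_B\ge M_B^kP/\Lambda$ on $A$. After scaling, for subsets of $\mathcal I$,
$$S_{B+i}\le\frac{N_i}{6K}S_B,\qquad S_B\le N_BP,\qquad N_BP\le\kappa S_B\ \text{ on }A.\tag{10}$$

For $\mu$ supported where $S_B>0$, put $\|\mu\|=\max|\mu|/S_B$. Lemma 6 and $N_j\le M_j^k/(4K\kappa)$ give
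$$|\mathtt{RP}_B\,\mu|\le\frac{\|\mu\|}{4K\kappa}\sum_{j\in B}S_{B-j}.\tag{11}$$

**Step 2: The linear equation.** On $A$, (10) gives $S_{B-j}\le N_BP\le\kappa S_B$. So $\mathbf 1_A\mathtt{RP}_B$ maps this normed space to itself, with norm at most $1/4$. The right side of the equation in Algorithm 1 has norm at most $\kappa$. The equation therefore has a solution with $\|\mu_B\|\le2\kappa$. It satisfies
$$\Delta_B=P\prod_{i\in B}(N_i-1)\ \text{ on }A,\qquad|\Delta_B-S_B|\le\frac1{2K}\sum_{j\in B}S_{B-j}\ \text{ off }A.\tag{12}$$

**Step 3: Feasibility.** The difference $\bar g_{B+i}-\bar g_B$ is a sum of arrays $\Delta_C$ with $i\in C$. Each is $C$-balanced, so (1) holds. On $A$, (12) gives $\bar g_B=N_BP$. This proves (3), and also (2) on $A$.

Off $A$, put $\bar S_B=\sum_{C\subseteq B}S_C$. By (12), $|\bar g_B-\bar S_B|\le\bar S_B/2$. By (10) and $N_i\ge6K$,
$$\bar S_{B+i}\le\Big(1+\frac{N_i}{6K}\Big)\bar S_B\le\frac{N_i}{3K}\bar S_B.$$
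Hence $0\le\bar g_{B+i}\le(N_i/K)\,\bar g_B$.

Let $a_l$ be the sum of $\bar g_C/N_C$ over $B\subseteq C\subseteq\mathcal I$ with $|C\setminus B|=l$. The last inequality gives $a_0\ge a_1\ge\dots\ge0$. Thus $\pi_B=\sum_l(-1)^la_l\ge0$, which is (2).

Divide all arrays by the mass of $P$, and apply Lemma 2 to the channel with input sets $\mathcal U_i$. Replacing $\bot$ by a fixed letter is a local operation, so it preserves the NS conditions.

**Step 4: Rates.** As $k\to\infty$, we have $\frac1k\log(4K\kappa)\to K(K+1)\log(2\lambda)$. Take $\mathcal I=\{i:R_i>0\}$ and $N_i=\lfloor M_i^k/(4K\kappa)\rfloor$ for $i\in\mathcal I$. Then $N_i\ge6K$ for large $k$, and $\frac1k\log N_i\to R_i$. ∎

## D Zero-Error Capacity Region

We use three standard facts (Csiszár and Körner 2011, Chapter 2).

- There are at most $\nu=(n+1)^{|\mathcal X||\mathcal Y|}$ joint types of length $n$ on $\mathcal X\times\mathcal Y$.
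- Let $T$ be a joint type and let $y$ have type $T_Y$. The number of $x$ such that $(x,y)$ has type $T$ lies between $2^{nH_T(X|Y)}/\nu$ and $2^{nH_T(X|Y)}$.
- Two laws on $\mathcal S$ at $\ell_1$-distance $\eta\le\frac12$ have entropies within $\eta\log(|\mathcal S|/\eta)$.

### D.1 Proof of Theorem 9

#### Step 1: From Codes to a Potential

Let $R\in\mathcal C_0(W)$. Taking products if necessary, we obtain zero-error codes with lengths $n\to\infty$ and $\frac1n\log N_i\ge R_i-o(1)$. Apply Lemma 2, and average over simultaneous permutations of the positions of $x$ and $y$. Then $g_B^y(x)$ depends only on the joint type of $(x,y)$.

Let $2^{-nw_n(Q)}$ be the $p$-mass of the words of type $Q$, and put $\Phi_n(T)=w_n(T_X)+I_T(X;Y)$. For a joint type $T$, fix $y$ of type $T_Y$. Let $m_B(T)$ be the $g_B^y$-mass of the words $x$ such that $(x,y)$ has type $T$. Then
$$\nu^{-1}2^{-n\Phi_n(T)}\le m_\emptyset(T)\le\nu\,2^{-n\Phi_n(T)},\qquad m_B(T)\le N_B\,m_\emptyset(T).$$
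The last inequality is an equality when $T$ is supported on $\Gamma$.

Sum (1) over all $x_{-i}$ having a given joint type with $y$. This gives
$$\sum_{T'\sim_iT}m_{B+i}(T')=\sum_{T'\sim_iT}m_B(T').$$
So some type $T'\sim_iT$ has $m_B(T')\ge m_{B+i}(T)/\nu$.

Start from a type $T$ supported on $\Gamma$ and from $B=[K]$, and repeat this choice along every sequence $\sigma$. We obtain types with $T^{\sigma i}\sim_iT^\sigma$ and
$$N_{[K]\setminus\sigma}\,m_\emptyset(T^\sigma)\ \ge\ m_{[K]\setminus\sigma}(T^\sigma)\ \ge\ \nu^{-K}N_{[K]}\,m_\emptyset(T).$$
Therefore
$$\Phi_n(T^\sigma)\le\Phi_n(T)-R(\sigma)+o(1).\tag{13}$$

Let $\mathcal Z\subseteq\mathcal P(\mathcal X)\times[0,\infty)$ be the closed set of all subsequential limits of pairs $(Q_n,w_n(Q_n))$. Define $w(Q)=\min\{a:(Q,a)\in\mathcal Z\}$, with $\min\emptyset=\infty$. A most likely type has $w_n=\mathcal O(\log n/n)$, so $w$ takes the value $0$.

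Now let $T$ be supported on $\Gamma$ with $w(T_X)<\infty$. Along a subsequence, choose types $Q_n\to T_X$ with $w_n(Q_n)\to w(T_X)$. Let $V$ be the conditional law of $Y$ under $T$, and set $V(\cdot|x)=W(\cdot|x)$ where $T_X(x)=0$. Round the numbers $nQ_n(x)V(y|x)$ to integers, preserving row sums and zeros. This gives types $T_n\to T$ supported on $\Gamma$ with input marginals $Q_n$.

By (13), the values of $w_n$ at the input marginals of $T_n^\sigma$ are bounded. Pass to a subsequence along which these values and all the $T_n^\sigma$ converge. The relations $\sim_i$ are closed and mutual information is continuous. So (13) and the definition of $w$ give (7).

#### Step 2: From a Potential to a Partial Code

Put $c=|\mathcal X||\mathcal Y|$. Let $\widetilde W_n$ be the following MAC. Sender $i$ chooses a word in $(\mathcal X_i\cup\{\bot\})^n$ with at most $c$ symbols $\bot$. Each $\bot$ is replaced by a fixed letter, and the result is sent through $W^{\otimes n}$. Codes for this channel are codes for $W^{\otimes n}$, so $\mathcal C_0(\widetilde W_n)\subseteq n\,\mathcal C_0(W)$.

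**Lemma 13.** There is an integer $a$, depending only on $K$ and the alphabet sizes, with the following property. If $R$ is certified, then $\widetilde W_n$ has an $(n+1)^a$-partial code of sizes $2^{nR_i}$.

*Proof.* Put $\Phi_\emptyset=\Phi$. For nonempty $B$ define
$$\Phi_B(T)=\max_{i\in B}\ \max\Big\{\Phi_{B-i}(T)-R_i,\ \inf_{T'\sim_iT}\Phi_{B-i}(T')\Big\}.\tag{14}$$
Let $T$ and $T^\sigma$ be as in Definition 8. We claim that
$$\Phi_B(T^\sigma)\le\Phi(T)-R(\sigma)-R(B)$$
whenever $B$ and $\sigma$ are disjoint. For $B=\emptyset$ this is (7). The induction step follows from (14) with $T'=T^{\sigma i}$. In particular,
$$\Phi_B(T)\le\Phi(T)-R(B)\quad\text{for every }T\text{ supported on }\Gamma.\tag{15}$$

Say that $(u,y)$ *represents* $T$ if $T=\frac1n\sum_s\varphi_s$ for laws $\varphi_s\in\mathcal P(\mathcal X\times\mathcal Y)$ such that:

- under $\varphi_s$, the input agrees with $u_s$ in every coordinate that is not $\bot$;
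- under $\varphi_s$, the output equals $y_s$, except at no more than $Kc$ positions $s$.

With $\sup\emptyset=0$, define
$$g_B^y(u)=\sup\big\{2^{-n(\Phi_B(T)+H_T(X|Y))}:(u,y)\text{ represents }T\big\}.$$
This is finite, since $\Phi_B\ge-R(B)$.

We need one fact about the laws $\varphi_s$. Consider all sequences of laws with the same average and with supports inside those of the $\varphi_s$. They form a polytope defined by nonnegativity and $n+c$ equations. A vertex has at most $n+c$ nonzero entries. Hence, keeping the average and only shrinking supports, *we can make all but $c$ of the $\varphi_s$ point masses*.

*The base array.* We have $\Phi(T)+H_T(X|Y)=w(T_X)+H(T_X)$. The possible marginals $T_X$ are the averages of input laws consistent with $u$, whatever $y$ is. So $p=g_\emptyset^y$ does not depend on $y$.

To see that $p\ne0$, take $Q$ with $w(Q)=0$ and apply the vertex argument to $n$ copies of $Q$. Let $u$ show the point masses, and give every sender $\bot$ at the other positions. Then $p(u)>0$.

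*The second condition in (5).* By (14), $\Phi_{B+i}\ge\Phi_B-R_i$. Hence $g_{B+i}\le2^{nR_i}g_B$.

*The third condition in (5).* Suppose $u$ can produce $y$, and take any input laws consistent with $u$. At positions without $\bot$, attach the output $y_s$. At the other positions, of which there are at most $Kc$, attach an output drawn from $W$. The resulting $T$ is represented by $(u,y)$ and supported on $\Gamma$. Applying (15) and taking the supremum gives $g_B^y(u)\ge2^{nR(B)}p(u)$.

*The first condition in (5).* Fix $y$ and $u_{-i}$. The words $u_i$ split into polynomially many conditional type classes. Representation is invariant under permutations of positions, so each $g_B^y$ is constant on each class.

If $(u,y)$ represents $T$, its joint type is within $\ell_1$-distance $4Kc/n$ of $T$. So the class of $u_i$ has size $2^{nH_T(X_i|X_{-i},Y)}$ up to a factor $\mathrm{poly}(n)$. All polynomials here depend only on $K$ and the alphabet sizes.

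Suppose $\Sigma_ig_{B+i}>0$ at $u_{-i}$. Take $u_i$ in a class with the largest contribution, and a represented $T$ attaining the supremum within a factor 2. Then
$$\Sigma_ig_{B+i}\le\mathrm{poly}(n)\,2^{-n(\Phi_{B+i}(T)+H_T(X_{-i}|Y))}.\tag{16}$$
By (14), some $T'\sim_iT$ has $\Phi_B(T')\le\Phi_{B+i}(T)+1/n$.

In each $\varphi_s$, redraw $X_i$ from $T'(\cdot\,|X_{-i},Y)$. The new laws have average $T'$. Apply the vertex argument to them. Let $u_i'$ show the value of $X_i$ at the point masses, and $\bot$ at the remaining positions, of which there are at most $c$. The requirements involving $u_{-i}$ and $y$ still hold, so $((u_i',u_{-i}),y)$ represents $T'$. Summing over the class of $u_i'$ gives
$$\Sigma_ig_B\ge2^{-n(\Phi_B(T')+H_{T'}(X_{-i}|Y))}/\mathrm{poly}(n).\tag{17}$$
The conditional entropies in (16) and (17) are equal. Hence $\Sigma_ig_{B+i}\le(n+1)^a\,\Sigma_ig_B$. ∎

#### Step 3: Rounding

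Apply Theorem 7 to the partial code of Lemma 13. The vector with coordinates
$$\max\Big\{0,\ R_i-\frac{K(K+1)\,(1+a\log(n+1))}{n}\Big\}\tag{18}$$
lies in $\mathcal C_0(W)$. This region is closed, so letting $n\to\infty$ gives $R\in\mathcal C_0(W)$. ∎

### D.2 Proof of Corollary 10

Let $S$ be the set of senders in $\sigma$. For a product law $Q$, put $w(Q)=0$ and $w=\infty$ elsewhere. Form $T^\sigma$ by redrawing the inputs in $S$ independently from their marginals. Then
$$\Phi(T)-\Phi(T^\sigma)=I_T(X_S;Y|X_{S^c}),$$
which gives the first inclusion.

For the second, let $w$ certify $R$ and choose $Q$ with $w(Q)=0$. Let $T$ be supported on $\Gamma$ with $T_X=Q$. The law of $(X_{S^c},Y)$ is the same under $T$ and $T^\sigma$. Hence $\Phi(T^\sigma)\ge I_T(X_{S^c};Y)$, and (7) gives $R\in\mathcal R(Q)$. ∎

### D.3 Proof of Theorem 11

By Corollary 10, $\mathcal C_0(W)\subseteq[0,\log|\mathcal Y|]^K$. For each point $R$ of the grid $\frac1n\mathbb Z^K$ in this box, test whether $\widetilde W_n$ has an $(n+1)^a$-partial code of sizes $2^{nR_i}$. Output the points that pass.

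With $p$ normalized, each test is a linear feasibility problem that is invariant under permutations of positions. By averaging, we may index its variables and constraints by joint types. It then has polynomial size, with integer coefficients of $\mathcal O(n)$ bits. So all the tests together take time polynomial in $n$.

Rounding a point of $\mathcal C_0(W)$ down to the grid keeps it in the region. The rounded point passes, by Theorem 9 and Lemma 13. Conversely, if $R$ passes, then Theorem 7 puts the vector (18) in $\mathcal C_0(W)$. The Hausdorff distance is therefore $\mathcal O(\log n/n)$, and $n=\widetilde{\mathcal O}(1/\varepsilon)$ suffices. ∎

## E Binary Adder Channel

Let $Q_\beta$ be the law on $\{0,1\}^2$ with uniform marginals and $\Pr[X_1\ne X_2]=\beta$. Under it, $H(X_1+X_2)=h(\beta)+1-\beta$. Note that $h(\frac13)=\log3-\frac23$. A law $T$ supported on $\Gamma$ is determined by $T_X$, and satisfies $I_T(X;Y)=H(Y)$.

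### E.1 Proof of Theorem 12

**Achievability.** Define
$$w(Q_\beta)=\log3-h(\beta)-1+\beta\qquad\text{for }\tfrac13\le\beta\le\tfrac12,$$
and $w=\infty$ elsewhere. Then $w\ge0$ and $w(Q_{1/3})=0$. Every $T$ supported on $\Gamma$ with finite potential has $\Phi(T)=\log3$.

Let $T_X=Q_\beta$. We form $T^{(2)}$ by replacing $X_2$ with the following bit $X_2'$.

- If $Y\in\{0,2\}$, let $X_2'$ be uniform.
- If $Y=1$, let $X_2'$ differ from $X_1$ with probability $\frac13$.

Given $Y=1$, the bit $X_1$ is uniform. So $X_2'$ is uniform and independent of $Y$. The pair $(X_1,X_2')$ has law $Q_{\beta'}$, where $\beta'=\frac12-\frac\beta6\in[\frac13,\frac12]$.

Since $H(X_1,X_2'|Y)=1+\beta h(\frac13)$, we have $I(X_1,X_2';Y)=h(\beta')-\beta h(\frac13)$. Hence
$$\Phi(T)-\Phi(T^{(2)})=1-\beta'+\beta h(\tfrac13)=\tfrac12+\beta\big(\log3-\tfrac12\big)\ \ge\ \tfrac13\log6.$$

Next form $T^{(2,1)}$ by replacing $X_1$ with a copy of $X_2'$ flipped independently with probability $\frac13$. The inputs now have law $Q_{1/3}$ and are independent of $Y$. So $\Phi(T^{(2,1)})=0$.

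The other order is symmetric. Thus $w$ certifies every pair with $R_1+R_2\le\log3$ and $R_1,R_2\le\frac13\log6$. This includes $R_1=R_2=\frac12\log3$.

**Converse.** Let $w$ certify $R$, and let $T$ be supported on $\Gamma$ with $w(T_X)=0$. By (7),
$$R_1+R_2\le H(Y)-\Phi(T^{(2,1)})\le\log3.$$
Suppose $R_1+R_2=\log3$. Then $Y$ is uniform and $\Phi(T^{(2,1)})=0$. Applying (7) with $\sigma=(2,1)$ at any input law $Q'$ of finite potential also gives
$$w(Q')\ge\log3-H_{Q'}(X_1+X_2).\tag{19}$$

Let $(X_1,X_2',Y)$ have law $T^{(2)}$. The pair $(X_2',Y)$ has the same law under $T^{(2,1)}$, so $X_2'$ is independent of $Y$. By (7) and (19),
$$R_2\le H(X_1+X_2')-I(X_1,X_2';Y)=H(X_1,X_2'|Y)-H(X_1,X_2'|X_1+X_2').\tag{20}$$

Let $q=\Pr[X_2'=1]$, and let $\rho$ be the law of $(X_1,X_2')$ given $Y=1$. The outputs $Y=0$ and $Y=2$ force $X_1=0$ and $X_1=1$ respectively. Therefore
$$3H(X_1,X_2'|Y)=2h(q)+H(\rho).$$

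The function $\psi(r,s)=(r+s)\,h\big(\frac r{r+s}\big)$ is concave and homogeneous of degree one, hence superadditive. So
$$3H(X_1,X_2'|X_1+X_2')=\psi(q+\rho_{01},\ 1-q+\rho_{10})\ge h(q)+\psi(\rho_{01},\rho_{10}).$$

Finally, $H(\rho)-\psi(\rho_{01},\rho_{10})$ is the entropy of the sum of two bits with law $\rho$, so it is at most $\log3$. Substituting into (20) gives
$$3R_2\le h(q)+\log3\le\log6.$$
The bound on $R_1$ is symmetric. ∎

### E.2 Proof of Theorem 3

Let $6$ divide $n$, and let $p$ be uniform on the pairs of joint type $Q_{1/3}$. There are at least $2^{n(1+h(1/3))}/(n+1)^4$ such pairs. At most $2^{n/3}$ of them have a given sum $y$. Hence $p(\Gamma_y)\le(n+1)^4\,3^{-n}$.

A word used by one sender has at least $2^{nh(1/3)}/(n+1)^4$ partners, and at most one of them gives the sum $y$. So for large $n$, (4) holds with
$$N_1=\Big\lfloor\frac{2^{2n/3}}{(n+1)^4}\Big\rfloor,\qquad N_2=\Big\lfloor\frac{2^{nh(1/3)}}{(n+1)^4}\Big\rfloor.$$
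The rates tend to $(\frac23,\log3-\frac23)$. Their sum is $\log3$, and the second exceeds $\frac13\log6$. By Theorem 12, this pair is not in $\mathcal C_0(W)$. ∎
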